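# On the rewiring of critical convolutional recurrent networks by a static input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the single-layer convolutional recurrent network with activation $\phi(z)=z/\sqrt{1+|z|^2}$ and unitary kernel $e_\otimes^A$, on a periodic lattice of dimension at least two. The generator $A$ is any finitely supported anti-Hermitian kernel whose support does not lie in a line. We prove that a static input, which paints a picture of walls and channels, makes this layer emulate any recurrent network with the same activation and a weight matrix of operator norm at most one. The emulation holds to any prescribed accuracy, for all signals of a given bound, and for all time. The size of the layer and the slowdown are polynomial in the number of emulated neurons, the signal bound and the inverse accuracy. The kernel, the input map and the readout do not depend on the emulated weights. With a constant reference signal and a scalar output gain, pictures therefore approximate every fading-memory filter. For the matched input and readout maps that we use, the norm bound and the criticality of the kernel are both necessary.

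## I. Background

The function of a recurrent neural network is normally changed by changing its weights. Brain circuits appear to switch function too quickly for that, and it has been proposed that they reconfigure themselves by controlling their own dynamical state [1]. This raises a basic question: how much of what synapses do can be done by the input alone?

Dynamical criticality offers a mechanism, because a marginally stable system is singularly sensitive to its input [2]. In discrete time, criticality leads to unitary weights, which are also used in machine learning [3] and are easy to generate for convolutions [4]. Chandra and Magnasco [5] showed that in a critical convolutional layer the input sets the lifetime and range of traveling waves, and proposed patterning it to create channels. Magnasco [6] then found the input that produces a prescribed pattern of attenuation, and demonstrated gating, routing and flood fill numerically. These studies leave open which circuits can be made in this way.

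Universality theorems for recurrent networks usually adapt weights to the task [7]. Simple cycle reservoirs restrict the recurrent weights to a ring, but adapt the input signs and a nonlinear readout [8]. The closest theorem we know is that of Williams et al. [9], who adapt only the biases. It concerns dense random weights and finite time intervals, and works by finding the target as a subnetwork of a very wide host. A convolutional layer has no such supply of different weights, since it repeats the same local weights everywhere.

We show that the layer of [5] can nevertheless be rewired, provided its kernel is not one-dimensional. For every weight matrix of norm at most one we construct a picture that makes the layer run the corresponding network, for all time and with polynomial overhead. Each emulated neuron is a channel that closes around the torus, and one lap is one time step. Propagation along the channels applies the activation function, and a short stretch of shaped walls applies the weights.

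Several ingredients come from wave physics. The factorization of a unitary matrix into beam splitters and phases is due to Reck et al. [10] and underlies photonic neural networks [11]. Our beam splitter uses the self-imaging of multimode waveguides [12], which has been combined with phase masks to produce arbitrary unitaries [13]. That strong absorption can act as a lossless boundary is familiar from Zeno dynamics [14]. Wave media with trained material parameters were treated as recurrent networks in [15]. Here the medium is fixed and the input can only add dissipation. We must control the resulting losses and errors in the full nonlinear lattice map for infinite time.

## II. The Model

The layer is $\Lambda=(\mathbb Z/N\mathbb Z)^d$ with $d\ge2$, and it evolves by

$$Z_{n+1}=\phi(U\otimes Z_n+I_n),\qquad \phi(z)=\frac{z}{\sqrt{1+|z|^2}},\qquad U=e_\otimes^A. \tag{1}$$

Here $\otimes$ is convolution, $e_\otimes$ is the convolutional exponential, and $\phi$ acts element-wise. We make one assumption on the generator.

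**(H)** The kernel $A:\mathbb Z^d\to\mathbb C$ is finitely supported, satisfies $A(-x)=-\overline{A(x)}$, and its support is not contained in a line.

Convolution with $U$ is then unitary. The last condition excludes only layers that split into non-interacting chains. The kernel $A=i\Delta$, with $\Delta$ the lattice Laplacian, satisfies (H).

We work with the summed inputs $H_n=U\otimes Z_n+I_n$, which obey

$$H_{n+1}=U\otimes\phi(H_n)+I_{n+1}. \tag{2}$$

The *target* is a network of $M$ neurons with a weight matrix $W\in\mathbb C^{M\times M}$ and signals $s_m\in\mathbb C^M$. In the same variables it reads

$$h_0=s_0,\qquad h_{m+1}=W\phi(h_m)+s_{m+1}. \tag{3}$$

Signals enter and leave the layer through a *port*. This is a linear map $E:\mathbb C^M\to\mathbb C^\Lambda$ whose columns have disjoint supports and a common norm $\alpha>0$. The matched readout is $E^+=\alpha^{-2}E^*$, so that $E^+E$ is the identity.

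As in [6], any field $H^*$ is made a fixed point of (2) by the static input

$$I^*=H^*-U\otimes\phi(H^*).$$

A *picture* is a choice $H^*=\mathbf 1_B$. The sites of $B\subset\Lambda$ are *walls*, and the other sites are *open*. Given a period $T\ge1$, we drive and read the layer by

$$I_n=\begin{cases}I^*+Es_m,&n=mT,\\ I^*,&\text{otherwise,}\end{cases}\qquad y_m=E^+(H_{mT}-H^*). \tag{4}$$

The layer starts *at rest* if $Z_0=\phi(H^*)$. The aim is to make $y_m$ follow $h_m$ while only the picture depends on $W$.

### A. Notation

Norms of vectors and lattice fields are Euclidean, norms of matrices are operator norms, and norms of functions of one real variable are $L^2$ norms. The signals satisfy $\|s_m\|\le S$ with $S\ge1$. When $\|W\|\le1$ this gives $\|h_m\|\le\sqrt M+S$.

The construction has a small parameter $\ell$. We write $C$ for constants that depend only on $A$, and $Q$ and $K$ for quantities satisfying

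$$Q\le C(MS)^p,\qquad K\le C(MS/\ell)^p$$

with an absolute exponent $p$. All three may change from line to line. None depends on $N$, on $W$, on the signals or on time.

## III. Basic analysis

### A. The activation function

Following [5], we regard $\phi$ as the time-one map of a flow. The equation $\dot z=-\frac12|z|^2z$ has the flow

$$\phi_t(z)=\frac{z}{\sqrt{1+t|z|^2}},\qquad \phi_t\circ\phi_{t'}=\phi_{t+t'},\qquad\phi_1=\phi.$$

It commutes with multiplication by phases, and $|\phi_t|\le t^{-1/2}$ for $t>0$.

**Lemma 1.** Let $e=z-z'$ and $\tilde e=\phi(z)-\phi(z')$. Then

$$|\tilde e|^2\le\Big(1-\tfrac16\min(1,|e|^2)\Big)|e|^2. \tag{5}$$

If $|z'|\ge3/4$, then also $|\tilde e|^2\le\frac45|e|^2$.

*Proof.* Put $q=\sqrt{1+|z|^2}$ and $q'=\sqrt{1+|z'|^2}$. Expanding the squares gives

$$|\tilde e|^2=\frac{|e|^2}{qq'}-\frac{q-q'}{qq'}\Big(\frac{|z|^2}{q}-\frac{|z'|^2}{q'}\Big)\le\frac{|e|^2}{qq'},$$

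because $|z|^2/q=q-1/q$ increases with $q$. Now $qq'\ge\sqrt{1+|e|^2/2}$, and $(1+t/2)^{-1/2}\le1-t/6$ on $[0,1]$ by convexity. This proves (5). The second claim follows from $q'\ge5/4$. ∎

### B. Compression and shadowing

A critical layer has no linear damping in its channels, so small errors might accumulate without limit. The cubic compression prevents this.

**Lemma 2.** Let $H_n$ solve (2), and let

$$\tilde H_{n+1}=U\otimes\big(\phi(\tilde H_n)+r_n\big)+I_{n+1}.$$

Suppose that $|\tilde H_n|\ge3/4$ on $B$, that $|r_n|\le1$ off $B$, and that for every $m$

$$\sum_{mT\le n<(m+1)T}\Big(\sum_{x\notin B}|r_n(x)|^{4/3}+\sum_{x\in B}|r_n(x)|^2\Big)\le J. \tag{6}$$

Then for $0<\theta\le1/T$ and all $n\ge0$,

$$\|H_n-\tilde H_n\|^2\le e^{-\theta n/12}\|H_0-\tilde H_0\|^2+C\Big(\theta\,|\Lambda\setminus B|+\frac{J}{\theta T}\Big).$$

*Proof.* At each site write $e=H_n-\tilde H_n$, $\tilde e=\phi(H_n)-\phi(\tilde H_n)$ and $r=r_n$. By unitarity,

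$$\|H_{n+1}-\tilde H_{n+1}\|^2=\sum_x|\tilde e-r|^2.$$

At an open site let $\mu=\max(\theta,|r|^{2/3})\le1$. Treating the cases $|e|^2\ge\mu$ and $|e|^2<\mu$ separately, (5) gives $|\tilde e|^2\le(1-\mu/6)|e|^2+\mu^2/6$. Hence

$$|\tilde e-r|^2\le\Big(1+\frac\mu{12}\Big)|\tilde e|^2+\frac{13}{\mu}|r|^2\le\Big(1-\frac\theta{12}\Big)|e|^2+\theta^2+14|r|^{4/3}.$$

At a wall,

$$|\tilde e-r|^2\le\tfrac98|\tilde e|^2+9|r|^2\le\tfrac9{10}|e|^2+9|r|^2,$$

and $\frac9{10}\le1-\theta/12$. Sum over sites and iterate in $n$. The terms $\theta^2$ contribute at most $12\theta|\Lambda\setminus B|$. Grouped by periods, the residuals contribute at most $14J\big(1+\sum_{j\ge0}e^{-j\theta T/12}\big)\le CJ/(\theta T)$. ∎

### C. Dispersion relation

Let $d=2$, and write $\sum_xU(x)e^{-ik\cdot x}=e^{-i\omega(k)}$, where $\omega(k)=i\sum_xA(x)e^{-ik\cdot x}$ is a real trigonometric polynomial. We need a wave that travels along a lattice axis and diffracts across it.

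**Lemma 3.** Assume (H). After a change of lattice basis, and possibly complex conjugation of the whole network, there is a wave vector $k_0$ with

$$\nabla\omega(k_0)=(v,0),\qquad\partial_2^2\omega(k_0)=2\beta,\qquad v,\beta>0.$$

*Proof.* Take a disk on which $\nabla\omega\ne0$. Suppose that all level curves in it have zero curvature. By analyticity, every point of the disk then lies on a full line on which $\omega$ is constant. Lines carrying different values cannot meet, so all these lines are parallel. A directional derivative of $\omega$ therefore vanishes on the disk, and hence everywhere. This puts the support of $A$ in a line, contrary to (H).

So some level arc has nonzero curvature. Its normal turns, and at some point $k_0$ the gradient is a positive multiple of a primitive integer vector. Take that vector as the first element of a basis of $\mathbb Z^2$; this change of basis is also an automorphism of $\Lambda$. Then $\nabla\omega(k_0)=(v,0)$ with $v>0$, and nonzero curvature means that $\partial_2^2\omega(k_0)\neq0$.

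Conjugation replaces $\omega(k)$ by $-\omega(-k)$. Passing to $-k_0$, it preserves the gradient and reverses the sign of the second derivative. ∎

For $A=i\Delta$ one can take $k_0=(\pi/2,0)$, $v=2$ and $\beta=1$.

### D. Unitary gates made of walls

We next describe ideal channels, with transverse coordinate $Y$. The *tracks* are the intervals $(3j,3j+1)$ for $1\le j\le M$. For $c\in\mathbb C^M$ define, on track $j$,

$$\Psi c=\tfrac2{\sqrt3}\,c_j\sin\pi(Y-3j),\qquad \Xi c=\tfrac2{\sqrt3}\,c_j\sin3\pi(Y-3j),$$

and let both functions vanish off the tracks.

A *section* consists of a length $b$ and a union $O$ of disjoint intervals that contains the tracks. Let

$$L=i(\partial_Y^2+\pi^2),$$

with Dirichlet conditions on $O$. The section *realizes* a matrix $G$ if $e^{bL}\Psi=\Psi G$. On an interval of width $\lambda$, the operator $e^{bL}$ multiplies the $n$-th sine mode by $\exp\big(i\pi^2b(1-n^2/\lambda^2)\big)$. We use three kinds of section.

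1. **Plain.** The set $O$ is the union of the tracks. Then $L\Psi=0$ and $L\Xi=-8\pi^2i\,\Xi$. Every length realizes the identity.

2. **Phase.** Widen track $j$ to $(3j,3j+\lambda)$ with $1\le\lambda<\sqrt2$, and take $b=2\lambda^2/\pi$. Every mode of this interval is multiplied by $e^{2\pi i\lambda^2}$. This gives coordinate $j$ any desired phase.

3. **Splitter.** Merge tracks $j$ and $j+1$ into $(3j,3j+4)$, and take $b=8/\pi$. The multiplier is $e^{-i\pi n^2/2}$. It equals $-i$ on functions symmetric about the midpoint and $1$ on antisymmetric ones. On the two coordinates the section realizes
$$G_0=\frac12\begin{pmatrix}1-i&-1-i\\-1-i&1-i\end{pmatrix}.$$

**Lemma 4.** Every $M\times M$ unitary matrix is realized by a succession of at most $4M^2+2$ sections of total length $14M^2$. Each has length at least $1/2$, and the first and last are plain.

*Proof.* As in [10], Givens elimination writes the matrix as a product of a diagonal unitary and at most $M(M-1)/2$ unitaries acting on adjacent coordinates.

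The upper left entry of $G_0\,\mathrm{diag}(e^{i\varphi},1)\,G_0$ has modulus $|\sin(\varphi/2)|$, which takes every value in $[0,1]$. Two $2\times2$ unitaries whose entries have equal moduli differ by diagonal unitaries on the two sides. Each $2\times2$ factor therefore needs two splitters and at most five phases.

This uses at most $4M^2$ sections, with lengths between $1/2$ and $3$. Put a plain section of length one in front, and make up the total length with a plain section at the end. ∎

## IV. Results

### A. Rewiring by a picture

**Theorem 1.** Assume (H). There are an absolute constant $p$ and a constant $C_A$ with the following property. Let $M\ge1$, $S\ge1$, $0<\varepsilon<1$ and

$$N\ge N_0:=C_A(MS/\varepsilon)^p.$$

Then there are a period $T\le C_AN$ and a port $E$ such that every $W\in\mathbb C^{M\times M}$ with $\|W\|\le1$ has a picture $H^*=\mathbf 1_B$ for which

$$\|y_m-h_m\|\le\varepsilon+\frac{e^{-m/N_0}}{\alpha}\,\|Z_0-\phi(H^*)\|\qquad\text{for all }m\ge0. \tag{7}$$

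This holds for every signal sequence with $\|s_m\|\le S$ and every initial state $Z_0$. The period, the port and the readout offset $E^+H^*$ do not depend on $W$.

From rest, the error never exceeds $\varepsilon$. The second term in (7) shows that the picture can also be replaced while the layer is running, since the activity left by the old circuit is forgotten.

Sections B to E prove the theorem for $d=2$ and unitary $W$. Section F removes these two restrictions. The statement is invariant under the changes made in Lemma 3, so we assume that they have been made.

### B. Construction of the picture

Let $0<\ell\le(10M)^{-2}$. We assume throughout that $N\ge K$ for a sufficiently large $K$. Choose $k\in(2\pi/N)\mathbb Z^2$ with $|k-k_0|\le C/N$, and set

$$T=\lceil N/v\rceil,\qquad w=\lfloor\ell\sqrt{\beta T}\rfloor,\qquad D=\frac{\beta T}{w^2},\qquad\eta=\frac{14M^2}{D},\qquad\nu=T\omega(k)+\pi^2D.$$

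Here $T$ is the duration of a lap, $w$ is the width of a track in lattice sites, and $\nu$ is the phase delay of a lap. We have

$$\ell^{-2}\le D\le4\ell^{-2},\qquad M\eta<1/100,\qquad w^{-1}\le KN^{-1/2}.$$

We use the scaled coordinates $X=x_1/N\in\mathbb R/\mathbb Z$ and $Y=x_2/w$, with $0\le x_2<N$.

Apply Lemma 4 to $W'=e^{i\nu}W$. Lay its sections in order along $1-2\eta\le X\le1-\eta$, giving a section of length $b$ an $X$-interval of length $b/D$. At all other $X$, let the cross-section be the union of the tracks. Let $\Omega$ be the interior of the resulting union of rectangles. It fits inside the layer when $N\ge K$. The picture is

$$B=\{x\in\Lambda:(x_1/N,x_2/w)\notin\Omega\}.$$

It has at most $CMNw$ open sites.

### C. A wave making one lap

We shall see that the envelope of a steady beam should nearly annihilate the expression

$$\mathcal Ru=\partial_Xu-DLu+\tfrac12|u|^2u.$$

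On the tracks, consider

$$f_h(X)=\Psi c+\frac{\Xi(|c|^2c)}{48\pi^2iD},\qquad c=\phi_X(h), \tag{8}$$

where $|c|^2c$ is taken element-wise. The identity $4\sin^3t=3\sin t-\sin3t$ gives

$$|\Psi c|^2\Psi c=\Psi(|c|^2c)-\tfrac13\Xi(|c|^2c).$$

In $\mathcal Rf_h$ the first of these terms is canceled by $\partial_Xc=-\frac12|c|^2c$. The second is canceled by $-DL$ acting on the correction in (8). Therefore

$$|\mathcal Rf_h|\le Q/D. \tag{9}$$

A lap along the tracks thus applies $\phi_1=\phi$, up to a small error.

We also need to continue functions a short way into the walls. Put $\kappa=D^{-2}$. On each interval of a cross-section, the functions used below have smooth odd periodic extensions. We continue them by that extension, multiplied by a cutoff that equals one on the interval and vanishes beyond distance $\kappa/2$. All cutoffs are built from rescaled translates of one fixed smooth step, which is constant near its ends.

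**Lemma 5.** Let $\|h\|\le\sqrt M+S$ and $g=W'\phi(h)$. Regard $\Omega$ as periodic in $X$. There is a function $u_h$ on $[0,\frac32]\times\mathbb R$ that vanishes on $\partial\Omega$, equals $f_h(X)$ for $X\le\frac34$, equals $f_g(X-1)$ for $X\ge1$, and satisfies

$$|u_h|\le Q,\qquad\|u_h\|_{C^3}\le K,\qquad\iint_\Omega|\mathcal Ru_h|^2\,dX\,dY\le Q/D.$$

*Proof.* We treat the plain tracks first and the sections afterwards.

*Outside the sections.* Use $f_h(X)$ up to $X=1-3\eta$, and $f_g(X-1)$ from $X=1$ on. On $[1-3\eta,1-2\eta]$, interpolate with a cutoff from $f_h(X)$ to $\Psi\phi(h)$. On $[1-\eta,1]$, interpolate from $\Psi g$ to $f_g(X-1)$. The latter is defined there because $\eta|g_j|^2\le\eta M<1/100$.

In each interpolation the two functions differ by at most $Q\eta$, and their $\Xi$ components are at most $Q/D$. So $|\mathcal Ru_h|\le Q$ on these two regions, whose total area is $2M\eta\le Q/D$. Elsewhere (9) applies.

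*Inside the sections.* Let $\Psi^\circ c$ be $\Psi c$ multiplied by a cutoff that vanishes within distance $\kappa$ of the track ends and equals one beyond distance $2\kappa$. The sine vanishes linearly at the ends, so for $\|c\|\le\sqrt M$,

$$\|(\Psi-\Psi^\circ)c\|\le Q\kappa^{3/2},\qquad\|\partial_Y\Psi^\circ c\|\le Q,\qquad\|L\Psi^\circ c\|\le Q\kappa^{-1/2}. \tag{10}$$

Consider a section realizing $G$, with local coordinate $\sigma\in[0,b]$, so that $\partial_X=D\partial_\sigma$. Let $c$ be the image of $\phi(h)$ under the preceding gates. Put

$$\xi(\sigma)=e^{\sigma L}\Psi^\circ c,\qquad\xi_0=\Psi^\circ c,\qquad\xi_1=\Psi^\circ Gc,$$

$$u_h=\xi+\zeta_0(\xi_0-\xi)+\zeta_1(\xi_1-\xi).$$

The cutoffs $\zeta_0(\sigma)$ and $\zeta_1(\sigma)$ equal one near $0$ and near $b$ respectively, and vanish beyond distance $\kappa^2$ from those points. In the first section use $\xi_0=\Psi c$ instead, and in the last use $\xi_1=\Psi c$. Both of these sections are plain.

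By (10), the unitarity of $e^{\sigma L}$ and the identity $e^{bL}\Psi=\Psi G$, on the support of $\zeta_i$ we have

$$\|\xi_i-\xi\|\le\kappa^2\|L\Psi^\circ c\|+Q\kappa^{3/2}\le Q\kappa^{3/2}.$$

Moreover,

$$(\partial_\sigma-L)u_h=\sum_{i=0,1}\big(\zeta_i'(\xi_i-\xi)-\zeta_iL\xi_i\big).$$

This has norm at most $Q\kappa^{-1/2}$ and is supported on a $\sigma$-set of length $2\kappa^2$. Over the section, therefore,

$$\iint|(\partial_X-DL)u_h|^2\,dX\,dY\le QD\kappa=Q/D.$$

The group $e^{\sigma L}$ preserves the Sobolev norms of odd periodic extensions. The middle bound in (10) thus gives $|u_h|\le Q$, and the cubic term in $\mathcal R$ contributes at most $Q\eta\le Q/D$. The higher Sobolev norms are bounded by $Q$ times powers of $1/\kappa$, which gives the $C^3$ bound. There are at most $Q$ sections to add up.

*Junctions.* Near a junction of two sections, $u_h$ equals the same function $\Psi^\circ c$ on both sides. This function vanishes off the tracks, and its continuation into the walls is zero for either cross-section. So $u_h$ is smooth there and vanishes on the parts of $\partial\Omega$ that face along the channels. On the rest of $\partial\Omega$ it vanishes by the Dirichlet condition. At the two outer junctions, the cross-sections and the functions agree on both sides. ∎

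### D. A packet making every lap

We now cut a short moving packet out of the beam. Let $0\le\chi\le1$ be a cutoff supported in $[0,\ell]$ and equal to one on $[\ell^3,\ell-\ell^3]$. Let $\zeta(t)$ be a fixed cutoff with $\zeta(0)=1$ and $\zeta(t)=0$ for $t\ge1/2$.

Take an orbit of the target and put $g_m=h_m-s_m$. Thus $g_0=0$ and $g_{m+1}=W\phi(h_m)$. Adding the signal to an arriving packet does not give exactly the profile of the next lap. The mismatch is

$$\delta_m(X)=f_{g_m}(X)+\Psi s_m-f_{h_m}(X),\qquad0\le X\le\ell.$$

It is a combination of $\Psi$ and $\Xi$ modes with coefficients at most $Q\ell$. We remove it gradually. For $0\le t\le1$ define

$$a_m(t,X)=\chi(X-t)\Big[u_{h_m}(X)+\zeta(t)\,e^{tDL}\delta_m(X-t)\Big], \tag{11}$$

and make this periodic in $X$. The variable $Y$ is suppressed. The second term is supported in $X<3/4$, and in it $L$ is the operator on the plain tracks. The function $a_m$ vanishes on $\partial\Omega$, and $\|a_m\|_{C^3}\le K$.

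Let $\mathcal E_m=\partial_ta_m+\mathcal Ra_m$. Writing $u=u_{h_m}$, we have on $\Omega$

$$\mathcal E_m=\chi\,\mathcal Ru+\chi\,\zeta'e^{tDL}\delta_m+\tfrac12\big(|a_m|^2a_m-\chi|u|^2u\big).$$

Its support in $[0,1]\times\Omega$ has volume at most $CM\ell$. We bound the squared integrals of the three terms.

The first contributes at most $Q\ell/D\le Q\ell^3$, by Lemma 5 and $\int\chi^2\le\ell$. The second is pointwise at most $Q\ell$. The third is at most $Q\ell$ where $\chi=1$, and at most $Q$ where $0<\chi<1$, a set of volume at most $CM\ell^3$. Hence $\iiint|\mathcal E_m|^2\le Q\ell^3$, and Hölder's inequality gives

$$\int_0^1\!\!\iint_\Omega|\mathcal E_m|^{4/3}\le(Q\ell^3)^{2/3}(CM\ell)^{1/3}\le Q\ell^{7/3}. \tag{12}$$

### E. Return to the lattice

Let $R=N^{1/12}$. At sites within distance $R$ of an open site define, for $0\le j\le T$,

$$P_{m,j}(x)=T^{-1/2}e^{i(k\cdot x-\nu j/T)}\,a_m(j/T,\,x_1/N,\,x_2/w),$$

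$$(Es)(x)=T^{-1/2}e^{ik\cdot x}\,\chi(x_1/N)\,(\Psi s)(x_2/w).$$

At all other sites set both to zero. Here $\Psi s$ is continued into the walls as in Section C.

Since $w$ is an integer, the columns of $E$ are disjointly supported translates of one another, up to phases. So $E$ is a port, and

$$\alpha^2\ge\ell w/C. \tag{13}$$

The sections lie at distance at least $\eta N>R$ from the port. Therefore neither $E$ nor $E^+H^*$ depends on $W$.

By (11) and Lemma 5,

$$a_m(0)=\chi\,(f_{g_m}+\Psi s_m),\qquad a_m(1)=e^{i\nu}\chi f_{g_{m+1}}.$$

Consequently

$$P_{0,0}=Es_0,\qquad P_{m+1,0}=P_{m,T}+Es_{m+1},\qquad\|P_{m,0}-Eh_m\|\le Q\ell\alpha. \tag{14}$$

Our approximate orbit is $\tilde H_{mT+j}=H^*+P_{m,j}$ for $0\le j<T$. By (14), its residual in the sense of Lemma 2 is

$$r_{mT+j}=U^{-1}\otimes P_{m,j+1}-\big[\phi(H^*+P_{m,j})-\phi(H^*)\big]. \tag{15}$$

The kernel $U^{-1}=e_\otimes^{-A}$ decays exponentially. All its moments are therefore finite, and $\sum_{|y|>R}|U^{-1}(y)|\le CN^{-2}$.

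*Open sites.* At an open site, removing the truncation of $P$ changes (15) by at most $KT^{-1/2}N^{-2}$. For the untruncated field, expand the envelope $a=a_m$ by Taylor's formula inside the convolution. The moments of $U^{-1}(y)e^{-ik\cdot y}$ are derivatives of $e^{i\omega(k)}$. By Lemma 3 and $|k-k_0|\le C/N$,

$$U^{-1}\otimes(e^{ik\cdot x}a)=e^{ik\cdot x+i\omega(k)}\Big[a+\frac vN\partial_Xa-\frac{i\beta}{w^2}\partial_Y^2a+O(KN^{-3/2})\Big].$$

The omitted terms have sizes $K/N^2$, $K/(Nw)$ and $K/w^3$.

Now $v/N=1/T+O(N^{-2})$ and $\beta/w^2=D/T$. Advancing $j$ by one cancels the factor $e^{i\omega(k)}$ and adds $(\partial_ta-i\pi^2Da)/T$ to the bracket, within the same error. Finally, $H^*=0$ at an open site, and

$$\phi(T^{-1/2}a)=T^{-1/2}\Big[a-\frac{|a|^2a}{2T}+O(KT^{-2})\Big].$$

Subtracting, we obtain

$$|r_{mT+j}(x)|\le T^{-3/2}\Big(|\mathcal E_m(j/T,x_1/N,x_2/w)|+KN^{-1/2}\Big).$$

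The function $|\mathcal E_m|^{4/3}$ has supremum and Lipschitz constant at most $K$, and $\Omega$ consists of at most $Q$ rectangles. Its Riemann sum therefore differs from the integral (12) by at most $KN^{-1/2}$. Each cell has volume $1/(TNw)$, so

$$\sum_{0\le j<T}\ \sum_{x\notin B}|r_{mT+j}(x)|^{4/3}\le w\big(Q\ell^{7/3}+KN^{-1/2}\big). \tag{16}$$

*Walls.* Since $\phi$ is $1$-Lipschitz, (15) gives

$$|r_{mT+j}|\le|U^{-1}\otimes P_{m,j+1}|+|P_{m,j}|.$$

Suppose that the wall site $x$ lies within $2R$ of an open site. Then every site within $R$ of $x$ lies within lattice distance $3R$ of $\partial\Omega$, where $a_m$ vanishes. At such sites $|a_m|\le KR/w$, and so

$$|r_{mT+j}(x)|\le KT^{-1/2}R/w.$$

There are at most $QRN$ such $x$. At any other wall site $P$ vanishes within distance $R$, and the residual is at most $KT^{-1/2}N^{-2}$. Hence

$$\sum_{0\le j<T}\ \sum_{x\in B}|r_{mT+j}(x)|^2\le\frac{KNR^3}{w^2}+KN^{-2}\le KN^{1/4}\le KwN^{-1/4}. \tag{17}$$

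*Shadowing.* For $N\ge K$, the bounds (16) and (17) give (6) with $J=Qw\ell^{7/3}$. The other hypotheses of Lemma 2 hold because $P$ and $r$ are pointwise at most $KT^{-1/2}$. Also,

$$\|H_0-\tilde H_0\|=\|Z_0-\phi(H^*)\|.$$

Lemma 2 with $\theta=\ell^{7/6}/T$ yields

$$\|H_{mT}-\tilde H_{mT}\|^2\le e^{-m\ell^{7/6}/12}\|Z_0-\phi(H^*)\|^2+Qw\ell^{7/6}.$$

Combining this with (13) and (14),

$$\frac{\|H_{mT}-H^*-Eh_m\|}{\alpha}\le Q\ell^{1/12}+\frac{e^{-m\ell^{7/6}/24}}{\alpha}\|Z_0-\phi(H^*)\|. \tag{18}$$

The left side bounds $\|y_m-h_m\|$, since $\|E^+\|=1/\alpha$. Choose $\ell=(\varepsilon/Q)^{12}$, enlarging $Q$ if necessary so that $\ell\le(10M)^{-2}$. The finitely many conditions $N\ge K$, together with $N_0\ge24\ell^{-7/6}$, are then met by $N_0=C_A(MS/\varepsilon)^p$. This proves Theorem 1 for $d=2$ and unitary $W$.

### F. Higher dimensions and non-unitary weights

Let $d>2$. Choose a surjective homomorphism $\Pi:\mathbb Z^d\to\mathbb Z^2$ that is injective on the support of $A$ and does not map it into a line. To find one, take an integer matrix outside finitely many proper algebraic sets, and identify its image with $\mathbb Z^2$.

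The pushed-forward kernel $A'$ satisfies (H), and

$$A\otimes(F\circ\Pi)=(A'\otimes F)\circ\Pi$$

for every field $F$ on the two-dimensional layer. Pull back the picture, the port and the approximate orbit built for $A'$. The number of open sites, $J$ and $\alpha^2$ are all multiplied by $N^{d-2}$. Lemma 2, applied on the $d$-dimensional layer, again gives (18).

Now let $\|W\|\le1$. We embed the target in a unitary network by Egerváry's dilation [16], which was applied to linear reservoirs in [8]. Here the nonlinearity disposes of the surplus activity. The matrix

$$V=\begin{pmatrix}W&(1-WW^*)^{1/2}\\(1-W^*W)^{1/2}&-W^*\end{pmatrix}$$

is unitary. Take blocks $h^0,\dots,h^q$ of $M$ neurons each, with

$$\begin{pmatrix}h^0_{m+1}\\h^1_{m+1}\end{pmatrix}=V\begin{pmatrix}\phi(h^0_m)\\\phi(h^q_m)\end{pmatrix}+\begin{pmatrix}s_{m+1}\\0\end{pmatrix},\qquad h^j_{m+1}=\phi(h^{j-1}_m)\quad(2\le j\le q).$$

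Initially $h_0^0=s_0$ and the other blocks vanish. This is a network of the form (3) with unitary weights.

Each entry of $\phi(h^q_m)$ is a value of $\phi_q$, so $\|\phi(h_m^q)\|\le\sqrt{M/q}$. Let $e_m=\|h^0_m-h_m\|$. As long as $e_m\le1$, (5) and the Cauchy–Schwarz inequality give

$$\|\phi(h^0_m)-\phi(h_m)\|^2\le e_m^2-\frac{e_m^4}{6M}.$$

Therefore

$$e_{m+1}\le e_m-\frac{e_m^3}{12M}+\sqrt{M/q}.$$

The right side increases with $e_m$ on $[0,1]$, and $e_0=0$. With $q=\lceil144M^3(2/\varepsilon)^6\rceil$, induction gives $e_m\le\varepsilon/2$ for all $m$.

Apply the unitary case to these $M(q+1)$ neurons with accuracy $\varepsilon/2$, and keep the first $M$ columns of the port. The number $q$ is polynomial in $M/\varepsilon$ and does not depend on $W$. This completes the proof of Theorem 1. ∎

### G. Fading-memory filters

A *fading-memory filter* with $q$ inputs is a function $\mathcal F:([-1,1]^q)^{\mathbb N}\to\mathbb R$ that is continuous in the product topology. Its output at time $m$ is $\mathcal F(x_m,x_{m-1},\dots)$, where we set $x_m=0$ for $m<0$.

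**Corollary.** Assume (H), and let $\varepsilon>0$ and finitely many such filters be given. There are $M$, a scalar gain $\gamma$ and, for every sufficiently large $N$, a period and a port with the following property. Each filter has a picture for which the layer, started at rest and driven by $s_m=(1,x_m,0,\dots,0)$, satisfies

$$\big|\gamma\,(y_{m+2})_M-\mathcal F(x_m,x_{m-1},\dots)\big|\le\varepsilon$$

for all input sequences and all $m\ge0$.

*Proof.* By Theorem 1, applied with accuracy $\varepsilon/(2\gamma)$, it suffices to obtain accuracy $\varepsilon/2$ from a target with $\|W\|\le1$.

Attach a delay line to the input neurons, with $h^0_m=x_m$ and $h^j_{m+1}=\frac12\phi(h_m^{j-1})$ for $1\le j\le n$. The vector $\xi_m=(\phi(h_m^j))_{j\le n}$ is a continuous injective function of $(x_m,\dots,x_{m-n})$. By uniform continuity and the Weierstrass theorem, for large $n$ the filter is within $\varepsilon/4$ of a polynomial in $\xi_m$. Write this polynomial as a finite linear combination of powers $(b\cdot\xi_m)^j$.

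On the real line $\phi$ is analytic and is not a polynomial. So there are arbitrarily small $t_0>0$ at which neither $\phi$ nor any of its derivatives vanishes. As in [17],

$$\frac1{\delta^j\phi^{(j)}(t_0)}\sum_{l=0}^j(-1)^{j-l}\binom jl\phi(t_0+l\delta\,b\cdot\xi)\longrightarrow(b\cdot\xi)^j$$

as $\delta\to0$, uniformly for bounded $\xi$. Compute each term with a hidden neuron, whose bias is supplied by the neuron that receives the constant $1$.

The number of hidden neurons does not depend on $t_0$ or $\delta$. Choose first $t_0$ and then $\delta$ so small that their incoming weights have norm at most $1/4$ and the added error is at most $\varepsilon/4$. Let the last neuron receive the required linear combination divided by $\gamma$. For large $\gamma$ its weights also have norm at most $1/4$. Thus $\|W\|\le\frac12+\frac14+\frac14$.

Padding with unconnected neurons and enlarging $\gamma$ makes $M$ and $\gamma$ common to all the filters. ∎

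### H. Criticality is necessary

We finally show that Theorem 1 cannot be extended to larger weights or to subcritical kernels. The static input may now be arbitrary.

**Theorem 2.** Replace $U$ by $\rho U$ with $0<\rho\le1$. Let $N$, the period $T$, the port $E$ and the fixed point $H^*\in\mathbb C^\Lambda$ be arbitrary. Suppose that, from rest, $\|y_1-h_1\|\le\varepsilon$ whenever $\|s_0\|\le1$ and $s_1=0$, where $0<\varepsilon\le1$. Then

$$\|W\|\le\rho^T+3\varepsilon^{2/3},\qquad\sum_{i,j}|W_{ij}|\le\sqrt2\,\big(Me^{T\|A\|_1}+M^{3/2}\varepsilon\big). \tag{19}$$

In particular, no $W$ with $\|W\|>1$ can be emulated to every accuracy through the interface (4). If $\rho<1$, then for every $c>0$ some matrix of norm $c$ cannot be emulated to every accuracy.

*Proof.* Since $\phi$ is $1$-Lipschitz, $\|y_1\|\le\rho^T\|s_0\|$. Take $s_0=t\xi$, where $\xi$ is a unit vector with $\|W\xi\|=\|W\|$. From $|\phi(z)-z|\le|z|^3/2$ we obtain

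$$\|W\|\,(t-t^3/2)\le\rho^Tt+\varepsilon.$$

The choice $t=\varepsilon^{1/3}$ gives the first bound in (19).

Next let $s_0$ be the $j$-th basis vector, so that $(h_1)_i=W_{ij}/\sqrt2$. Denote the columns of $E$ by $E_i$. Site by site,

$$|H_T-H^*|\le|U|^{\otimes T}\otimes|E_j|,$$

where $|U|^{\otimes T}$ is the $T$-fold convolution of the absolute value of the kernel. Put $F=\sum_i|E_i|$. The supports are disjoint, so $\|F\|^2=M\alpha^2$. Summing over $i$ and $j$,

$$\frac1{\sqrt2}\sum_{i,j}|W_{ij}|\le\alpha^{-2}\langle F,|U|^{\otimes T}\otimes F\rangle+M^{3/2}\varepsilon\le M\|U\|_1^T+M^{3/2}\varepsilon.$$

Since $\|U\|_1\le e^{\|A\|_1}$, this is the second bound.

For the last claim, let $W$ be $c$ times the unitary Fourier matrix, so that $\sum|W_{ij}|=cM^{3/2}$. Fix $\varepsilon\le1$ with $3\varepsilon^{2/3}\le c/2$. The first bound gives $\rho^T\ge c/2$, which bounds $T$ independently of $M$. The second gives $c/2\le\sqrt2\,M^{-1/2}e^{T\|A\|_1}$, which fails for large $M$. ∎

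## V. Conclusions

A smooth absorbing surface is a good mirror when viewed at a grazing angle. For the same reason, an input that can only attenuate waves can also guide and mix them almost without loss. The critical nonlinearity then does two jobs. Accumulated over a lap, it reproduces the activation function, and through its compression it keeps errors bounded for all time.

Under (H), Theorems 1 and 2 identify exactly which networks of the form (3) a static input can install in the critical layer, to every accuracy, through a matched port. They are those with $\|W\|\le1$. Locality and weight sharing cost only a polynomial factor. A fixed subcritical kernel fails even for some strongly contracting targets, because signals die before they can reach all the neurons that they must connect.

The polynomial that we obtain has a large degree, which we have not tried to reduce, and the corollary on filters carries no size bound. We have not treated noise in the layer. We also leave open which networks a static input can install when the kernel is one-dimensional.
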